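# The Price of Update Unlocking: A Tight Trade-off between Feedback, Memory and Samples on a Streaming Parity Task

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is split over $J$ devices, every step of back-propagation waits for a signal to travel back through all of them. Local losses, synthetic gradients, delayed gradients and replay buffers are meant to avoid this wait. We construct a classification task on which we determine, up to constant factors, how much of it any method can avoid. Projected mini-batch SGD solves the task with $n$ weights in $k$ steps. We consider arbitrary learners made of $J$ modules of $s$ bits, with unlimited forward communication and computation. They make one pass over $(n^2k)^q$ examples and move information backward by $H$ hops in total. Suppose that each module holds at most $0.99n$ bits, that the total memory is a small fraction of the size of $n$ examples, that the number of examples is below an exponential threshold, and that $q\le k/2$. We prove that every learner with $(J+H)sq\le nk/5$ stays at chance level. Conversely, if $q\ge17$ and the modules have room for two models and a replay buffer, then $(J+H)sq\ge99nk$ suffices. In this regime, with constant memory overhead, polynomially many examples and $k$ large, training takes $\Omega(J)$ sequential backward hops per SGD step, as update-locked training does. The lower bound uses no oracle model and no complexity assumption.

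## 1. Introduction

Back-propagation is *update locked*: a module cannot change its parameters until later modules have processed its output and answered (Jaderberg et al., 2017). With $J$ modules on separate devices, $k$ steps of gradient descent take about $kJ$ successive backward transmissions. Over slow links, these dominate the training time.

Belilovsky et al. (2021) remove the backward transmissions altogether. In their Decoupled Greedy Learning (DGL), each module has its own loss, and quantized replay buffers let the modules run asynchronously within a memory budget. They point out that unlocking could lower the time per update from order $J$ to order one. They also suggest adding delayed feedback to improve accuracy. Other methods keep some feedback from the start, by predicting it (Jaderberg et al., 2017), delaying it (Huo et al., 2018) or shortening its range (Gomez et al., 2022).

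This raises the question of whether the factor $J$ belongs to back-propagation or to the learning problem. A counterexample to one local loss cannot decide it. Neither can a lower bound in a gradient-oracle model (Colin et al., 2019), since a decoupled method reads the labels directly and may optimize other objectives with other networks. One needs a bound on everything that the devices could do with their memory.

We prove such a bound, together with a matching algorithm, for one-pass learning of a noisy parity task. SGD solves the task with $n$ weights in $k$ steps. Put $N=n^2k$. For $J$ modules of $s$ bits, $H$ backward hops and $N^q$ examples, the threshold between chance-level prediction and exact recovery lies at

$$(J+H)\,s\,q\;\asymp\;nk. \tag{1}$$

The lower bound requires that a module be smaller than the network and that the whole system be too small to store a constant times $n$ examples. We show that both conditions are needed, up to constants. It also requires $q\le k/2$ and an exponential cap on the number of examples. The upper bound requires $q\ge17$, total memory at least $6n$, and room for a replay buffer.

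Within this range, one backward hop is worth one additional module. Multiplying the memory by $\mu$ divides the required $J+H$ by $\mu$. Additional examples help only through their logarithm. In particular, the factor $J$ cannot be removed with constant memory overhead and polynomially many examples. This is a worst-case statement: the task is designed to be hard, and its polynomial exponents are large.

Sec. 2 defines the learners, the task and the algorithms. Sec. 3 states the trade-off and its consequence for training time. Sec. 4 compares it with earlier work. All proofs are in Appendix A.

## 2. Parallel Learning with Limited Feedback

### 2.1 Preliminaries

Logarithms are binary. For $u,x\in\mathbb F_2^n$ we write $\chi_u(x)=(-1)^{u\cdot x}$. The unit vectors are $e_1,\dots,e_n$, and $e_0=0$.

A *pipeline* consists of $J$ modules with states $M_1,\dots,M_J\in\{0,1\}^s$. It reads independent examples $(x^t,y^t)_{t\le T}$, each once. Step $t$ has an integer *reach* $h_t\ge0$ and performs the updates

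$$M_j^t=F_{t,j}\big(x^t,y^t,M_1^{t-1},\dots,M^{t-1}_{\min(J,\,j+h_t)}\big),\qquad j\le J. \tag{2}$$

The maps $F_{t,j}$ are arbitrary. The pipeline uses *at most $H$ hops* if $\sum_th_t\le H$. Its output is a classifier that depends arbitrarily on all the final states. The maps, reaches and initial states may be random, independently of the task and the data. Corollary 5 will also allow feedback sent at data-dependent times.

Every module sees the raw example and the full state of all earlier modules, so forward communication is free. The state contains everything kept between examples: weights, auxiliary networks, optimizer statistics, cached activations, buffers and codebooks. Synchronous, asynchronous and quantized DGL all have $H=0$. Passing a message from every module to its predecessor costs one hop. A complete backward pass costs $J-1$ hops.

### 2.2 The Task and End-to-End Training

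Fix integers $n$, $k\ge2$ and $d\le n$, and put $N=n^2k$. Throughout, $c>0$ is a sufficiently small absolute constant, $C$ is a sufficiently large one, and $n$ is sufficiently large.

**Assumption 1 (Inputs).** *The input $x$ is uniform on a known multiset $\mathcal X\subset\mathbb F_2^n$, with $\log|\mathcal X|\le5d$ and $|\mathbb E\,\chi_u(x)|\le2^{-d}$ for all $u\ne0$.*

For $d=n$ one can take the whole cube. For $\log n\le d\le n$, explicit multisets are given by Alon et al. (1992). An example occupies $O(d)$ bits, so for small $d$ a single module can buffer many examples.

**Assumption 2 (Sample budget).** *$T\le N^q$, where $q\ge1$ is an integer and $q\log N\le cd$.*

Let $u_0=0$ and draw independent uniform *keys* $u_1,\dots,u_k\in\mathbb F_2^n$. For $0\le i<k$ and $1\le m\le n$, put

$$\sigma_{i,0}=\frac{i}{2k},\qquad \sigma_{i,m}=-(-1)^{u_i[m]+u_{i+1}[m]},\qquad\gamma=N^{-7}.$$

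The law of the label $y\in\{\pm1\}$ is given by

$$\mathbb E[y\mid x]=\Big(1-\frac1N\Big)\chi_{u_k}(x)+\gamma\sum_{i=0}^{k-1}\sum_{m=0}^n\sigma_{i,m}\,\chi_{u_i+e_m}(x). \tag{3}$$

The classifier $\chi_{u_k}$ has error at most $1/N$. The small terms tell a learner that holds $u_i$ which coordinates to flip in order to reach $u_{i+1}$.

Consider the gated residual network whose $m$-th layer maps a scalar activation $\alpha$ to $\alpha-2\theta_mx_m\alpha$. Started from $\alpha=1$, it computes

$$f_\theta(x)=\prod_{m=1}^n(1-2\theta_mx_m),\qquad\theta\in[0,1]^n.$$

Since $|f_\theta|\le1$, its hinge loss is $1-yf_\theta(x)$.

**Proposition 1.** *Under Assumptions 1 and 2, run projected SGD on this loss from $\theta^0=0$, with batch size $B=N^{15}$ and step size $4/\gamma$. With probability at least $1-1/N$, we have $\theta^i=u_i$ for all $i\le k$, and the population loss strictly decreases at each of the $k$ steps.*

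### 2.3 Trading Feedback for Replay

A pipeline can follow these iterates. One group of modules holds $u_i$, and the next group estimates the gradient and stores $u_{i+1}$. When the pipeline runs out of modules, it shifts its contents backward.

A replay buffer lets it skip keys. To evaluate $\chi_{u_i}(x)$ without storing $u_i$, a module keeps $x$ in its buffer and recomputes the bits of $u_i$ one at a time from fresh examples.

> **Algorithm 1.** $\mathrm{Bit}(i,m)$ computes $u_i[m]$ when $u_b$, $b\le i$, is stored upstream.
>
> 1. If $i=b$, return $u_b[m]$.
> 2. Set $\mathit{sum}\leftarrow0$.
> 3. Repeat $B$ times:
>    - Place a fresh example $(x,y)$ in the buffer and set $p\leftarrow y\,x_m$.
>    - For $m'=1,\dots,n$, set $p\leftarrow p\cdot(-1)^{x_{m'}\mathrm{Bit}(i-1,m')}$.
>    - Add $p$ to $\mathit{sum}$ and remove $(x,y)$ from the buffer.
> 4. Return $\mathrm{Bit}(i-1,m)+\mathbf 1\{\mathit{sum}<0\}\bmod 2$.

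With $N^q$ examples, this advances $\Omega(q)$ keys for each key stored. It also shows the difficulty that a lower bound must overcome: a learner can use a key that it never holds in memory.

## 3. Theoretical Analysis

We show that no pipeline improves on this strategy by more than a constant factor.

**Assumption 3 (Memory).** *$s\le0.99n$ and $Js\le cnd$.*

A *machine* is a deterministic one-pass algorithm whose state $X_t$ takes at most $2^N$ values at each time. The first step is a change of frame that turns backward hops into depth. Let $H_t=\sum_{t'\le t}h_{t'}$ and $\nu=\lfloor0.99n/s\rfloor$.

**Lemma 2.** *For a deterministic pipeline under Assumption 3, let $X_t^{(p)}$ consist of the states $M_j^t$ with $j+H_t\le p\nu$. Each $X^{(p)}$ is a machine. The state $X_t^{(0)}$ is empty, and $X_t^{(p+1)}$ consists of $X_t^{(p)}$ and at most $0.99n$ further bits. If $p\nu\ge J+H$, then $X^{(p)}$ is the whole pipeline.*

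To measure the progress of these machines, we separate the two roles of $u_k$. Replace $\chi_{u_k}$ in the first term of (3) by $\chi_z$, and hold $z$ and $u_k$ fixed. The vector $u=(u_1,\dots,u_{k-1})$ remains uniform. Write $u_{\le b}=(u_1,\dots,u_b)$. By adding idle steps, assume $T=N^q$.

**Definition.** A machine is *$(b,D,\eta)$-shielded* if there are events $A_0\supset\dots\supset A_T$ with $\Pr[A_T]\ge1-\eta$, and subprobability vectors $\pi_t(\cdot\mid u_{\le b})$, such that

$$\Pr[X_t=v,\ A_t\mid u]\le2^D\,\pi_t(v\mid u_{\le b})\qquad\text{for all }t,v,u. \tag{4}$$

Each $A_t$ must be determined by $u$, the first $t$ examples, and auxiliary variables independent of $u$ and of the stream.

Informally, outside an event of probability $\eta$, the state never holds more than $D$ bits of information about the keys beyond $u_b$. The central lemma turns a weak bound of this kind into a strong one, at the cost of $q$ keys.

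**Lemma 3.** *Under Assumptions 1 and 2, let $b+q\le k-1$. A machine that is $(b,\,0.99n+1,\,\eta)$-shielded is also $(b+q,\,1,\,\eta')$-shielded, where*

$$\eta'=\frac{\eta+N^{-4}}{1-4q/N}.$$

*Moreover, $\mathbb E_u\|\mathrm{Law}(X_T\mid u)-P\|_1\le2\eta'+2N^{-2}$ for a subprobability vector $P$ determined by the machine, $b$, $z$ and $u_{\le b+q}$. In particular, $P$ does not depend on $u_k$.*

The proof describes the machine over time windows of lengths $1,N,\dots,N^q$. Each transition probability is approximated by a term that depends on the early keys, times a small correction involving the later keys. The memory bound lets us prune the correction when $N$ windows are merged. Each merge exposes one more key.

Applying Lemma 3 to the machines of Lemma 2 in turn gives the lower bound in our main result.

**Theorem 4.** *Let Assumptions 1, 2 and 3 hold, and let $q\le k/2$.*

*(a) If $(J+H)sq\le nk/5$, then every pipeline with at most $H$ hops has expected test error at least $\frac12-\frac2N$ on the task (3). The expectation is over the keys, the stream and the learner's randomness.*

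*(b) Suppose that $q\ge17$, $Js\ge6n$ and $s\ge Cqd$. If $(J+H)sq\ge99nk$, then some pipeline with at most $H$ hops and $N^q$ examples outputs $\chi_{u_k}$ with probability at least $1-1/N$. For $q=17$, the condition $s\ge Cqd$ can be replaced by $s\ge C\log N$.*

For example, take $k=n$, $d=\lceil n^{1/3}\rceil$, $7\le J\le\sqrt n$ and $s=\lceil6n/J\rceil$. For every $17\le q\le n^{1/7}$, the least number of hops with which the task can be learned is $\Theta(Jk/q)$.

**Training time.** Consider $J$ devices of $s_0$ bits each, acting at $T\le N^q$ predetermined instants in $[0,T_{\rm wall}]$. At each instant, every device sees a fresh example and the memories of all earlier devices. A device may send a message to its predecessor whenever it chooses. The message is delivered at the first instant at least $\Delta$ later.

Many messages may be in transit at once. We require only that those sent on one link during an interval of length $\Delta$, with their sending times, can be encoded in $s_0$ bits. Thus a link holds no more than a device does.

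**Corollary 5.** *Let $s_0=\mu n/J$ with $\mu\ge1$. Suppose that Assumptions 1, 2 and 3 hold with $s=3s_0$, and that $k\ge30\mu q$. Any such system with expected test error below $\frac12-\frac2N$ satisfies*

$$T_{\rm wall}\ge\frac{kJ\Delta}{30\mu q}.$$

Waiting for one backward traversal at each SGD step takes time $k(J-1)\Delta$. Under these hypotheses, no combination of local losses, delays and buffers reduces that time by more than a factor $30\mu q$.

Finally, neither half of Assumption 3 can be dropped.

**Proposition 6.** *Under Assumptions 1 and 2, suppose that $s\ge2n+C\log N$ or that $Js\ge240nd$. Then a pipeline with $H=0$ and at most $N^{17}$ examples outputs $\chi_{u_k}$ with probability at least $1-1/N$.*

## 4. Related Work

The closest lower bound that we know is due to Colin et al. (2019). They show that, for smooth objectives, pipeline optimization costs the depth times the sequential iteration complexity. Their algorithms remain in the span of forward evaluations and Jacobian-vector products of a given computation graph. This excludes auxiliary losses and other direct uses of examples, and they note that learning problems may permit speed-ups. Theorem 4 covers arbitrary one-pass computations on examples, subject to memory bounds, and gives the dependence on memory and sample size. Prada et al. (2026) bound the time that a single credit signal needs to cross a spatial network. Our question is how many such crossings must happen in succession.

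Limitations of particular local procedures are studied by Barak et al. (2022) for layer-by-layer gradient training, by Kearns et al. (2025) for chains of regression agents, and by Wu et al. (2026) for Forward-Forward. Dagan and Feldman (2020) prove that interaction is necessary under privacy or communication constraints. Chen et al. (2022) relate passes to memory in continual learning.

The chain of keys is a form of pointer chasing (Nisan and Wigderson, 1993). Chung et al. (2020) use a related chain to show that machines with small memories need nearly as many rounds as a sequential algorithm needs steps. Their result assumes a random oracle and loses polylogarithmic factors. Here the stream of examples supplies the randomness. Guiding gradient descent by a chain of Fourier coefficients resembles the staircases of Abbe et al. (2021). Algorithm 1 uses recomputation in the manner of Savitch (1970), and Lemma 2 is an instance of time skewing (Lamport, 1974).

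Our analysis draws on memory-sample lower bounds (Raz, 2016, 2017; Garg et al., 2018, 2021). From them we take the combination of a high-moment estimate with a union bound over memory states, and we use the theorem of Garg et al. (2018) in the last step. Our pruning is related to the affine approximation of Raz (2016) and to the forgetting of equations in Hamoudi et al. (2026). Those bounds apply to tasks that are hard for every learner with the given memory. The task (3) is learnable with $O(n)$ bits, so the bound must instead control how quickly information advances through the modules. Lemma 3 does this.

## 5. Conclusion

On the task (3), and under the hypotheses of Theorem 4, feedback, memory and samples obey the trade-off (1). With constant memory overhead and polynomially many examples, one backward traversal per gradient step is optimal up to a constant. A guarantee of linear speed-up from unlocking must therefore use some property of the data, more memory, or a setting outside our model.

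Two questions remain open. One is whether the trade-off survives repeated passes over an external dataset. The other is which properties of natural data allow methods such as DGL to succeed with no feedback.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The keys $u_0,\dots,u_k$ are at pairwise Hamming distance at least 3, except with probability $(k+1)^2(n+1)^22^{-n}\le1/(2N)$. Assume this holds. The characters in (3) are then distinct, and their coefficients have absolute sum at most 1. With $\Phi(v)=\mathbb E[y\chi_v(x)]$, Assumptions 1 and 2 give

$$|\Phi(u_i+e_m)-\gamma\sigma_{i,m}|\le2^{-d}\le\frac{\gamma}{16k}\qquad(i<k,\ 0\le m\le n),$$

and $\Phi(u_k)\ge1/2$. Hence $\Phi(u_0)<\dots<\Phi(u_k)$.

The function $f_\theta$ is affine in each coordinate and equals $\chi_v$ at a vertex $v$. At $u_i$, the derivative of $yf_\theta(x)$ along the edge toward $u_i+e_m$ is therefore

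$$y\big(\chi_{u_i+e_m}(x)-\chi_{u_i}(x)\big)=-2x_m\,y\,\chi_{u_i}(x). \tag{5}$$

Its mean has sign $\sigma_{i,m}$ and magnitude at least $3\gamma/8$. By Hoeffding's inequality, its average over $B$ examples has that sign and magnitude at least $\gamma/4$, except with probability $2e^{-N/512}$.

When this holds for all $m$, the projected step flips exactly the coordinates with $\sigma_{i,m}=1$, and so reaches $u_{i+1}$. A union bound over the $nk$ averages finishes the proof. ∎

### A.2 Proof of Lemma 2

If $j+H_t\le p\nu$, then $(j+h_t)+H_{t-1}\le p\nu$. By (2), $X_t^{(p)}$ is thus a function of $X^{(p)}_{t-1}$ and the current example. It has at most $Js\le N$ bits. Increasing $p$ by one adds at most $\nu$ modules, and $\nu s\le0.99n$. The remaining claims follow from $0\le H_t\le H$. ∎

### A.3 Proof of Lemma 3

**Parameters.** Put

$$\lambda=N^{-2},\quad\rho=2/N,\quad w=q+5,\quad\delta=N^{-w},\quad\delta'=3k\delta,\quad R=\lceil2^{d/200}\rceil,$$

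$$\xi=\frac{2(n+1)^w}{R\delta^2},\qquad\beta=2kR\,2^{-n},\qquad\kappa_\ell=\frac{2(4N)^\ell\xi}{\delta},\qquad\Lambda_\ell=N^4\Big(\frac{1-\rho}{1+\rho}\Big)^\ell.$$

We have $(1+\lambda)^N\le1+\rho$. Since $q\le n$, we also have $\Lambda_\ell\ge N^4/2$ for $\ell\le q$. Since $N^q\le2^{cd}\le2^{cn}$, taking $c$ small ensures

$$\kappa_q\le\delta,\qquad2^{0.99n+1}\beta\le\delta,\qquad2^{N+1}e^{-2N}\le\delta. \tag{6}$$

**Tokens and series.** Let $\varepsilon=\gamma Nk(n+1)\le N^{-5}$. A *token* is an element $\omega=(i,m,x,y)$ of

$$\Omega=\{0,\dots,k-1\}\times\{0,\dots,n\}\times\mathcal X\times\{\pm1\}.$$

Its *level* is $i$. Put $\psi_\omega(u)=y\,\sigma_{i,m}\,\chi_{u_i+e_m}(x)$, which involves only the keys $u_i$ and $u_{i+1}$.

An example can be generated as follows. With probability $1-1/N$, output $(x,\chi_z(x))$ for a uniform $x\in\mathcal X$. Otherwise draw a token with probability $(1+\varepsilon\psi_\omega(u))/|\Omega|$ and output its pair $(x,y)$.

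A *word* $\tau$ is a nonempty sequence of tokens. We write $|\tau|$ for its length, $\mathrm{top}(\tau)$ for its highest level, and $\psi_\tau$ for the product of the functions $\psi_\omega$ of its tokens. Let $x_i(\tau)\in\mathbb F_2^n$ be the sum of the inputs of its tokens of level $i$.

A *series* $a$ assigns coefficients $a_\tau\ge0$ to finitely many words. The *weight* of $\tau$ in $a$ is $a_\tau N^{|\tau|}$. Define

$$a(u)=\sum_\tau a_\tau\psi_\tau(u),\qquad\|a\|=\sum_\tau a_\tau N^{|\tau|},\qquad\langle a\rangle_{i,g}=\sum_{\tau\text{ containing level }i}a_\tau N^{|\tau|}g(x_i(\tau)).$$

Then $|a(u)|\le\|a\|$. Series are multiplied by concatenating words, and $\|aa'\|=\|a\|\,\|a'\|$.

A function $g:\mathbb F_2^n\to[0,1]$ is *$\zeta$-thin* if $\mathbb E_x\,g(x+\alpha)\le\zeta$ for every $\alpha\in\mathbb F_2^n$. A set is $\zeta$-thin if its indicator is. A series is *light* if, for every level $i$ and every $\xi$-thin set $Y$, the words with $\mathrm{top}(\tau)=i$ and $x_i(\tau)\in Y$ have total weight at most $\delta$.

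**Lemma 7.** *Let $a$ be a light series with $\|a\|\le1$. Suppose that its coefficients depend only on $u_{\le b'}$, where $b'\ge0$, and that all its words have top level greater than $b'$. Then $\Pr\big[|a(u)|>\delta'\mid u_{\le b'}\big]\le\beta$.*

*Proof.* Words longer than $w$ contribute at most $N^{-w}=\delta$ to $|a(u)|$. For $b'<i\le k-1$, let $a^i$ consist of the words with top level $i$ and length at most $w$.

Fix all keys except $u_i$. For a word of $a^i$, the function $\psi_\tau$ is a constant of modulus at most 1 times $(-1)^{u_i\cdot(x_i(\tau)+e)}$. Here $e$ has Hamming weight at most $w$, because each factor $\sigma$ contributes at most one unit vector.

Let $U$ be any set of $R$ values of $u_i$, and put $\varphi(\alpha)=R^{-1}\sum_{v\in U}(-1)^{v\cdot\alpha}$. Expanding the square and using Assumption 1 gives, for every $\alpha$,

$$\mathbb E_x\,\varphi(x+\alpha)^2\le\frac1{|U|}+2^{-d}\le\frac2R. \tag{7}$$

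Let $Y$ be the set of $\alpha$ such that $|\varphi(\alpha+e)|>\delta$ for some $e$ of Hamming weight at most $w$. There are at most $(n+1)^w$ such vectors $e$, so $Y$ is $\xi$-thin by Markov's inequality.

Now average $a^i(u)$ over $u_i\in U$. The words with $x_i(\tau)\in Y$ contribute at most $\delta$ in absolute value, by lightness. The others contribute at most $\delta\|a\|\le\delta$. Hence the average lies in $[-2\delta,2\delta]$ for every $U$.

It follows that fewer than $R$ values of $u_i$ give $a^i(u)>2\delta$, and fewer than $R$ give $a^i(u)<-2\delta$. By a union bound over $i$, we have $|a(u)|\le\delta+2k\delta\le\delta'$ except with probability $\beta$. ∎

**Approximate kernels.** For $0\le\ell\le q$, divide the $N^q$ steps into consecutive *windows* of length $N^\ell$, said to have scale $\ell$. For a window $W$ of scale $\ell$, with starting state $v$ and ending state $v'$, we construct

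$$\tilde K_W(v,v')=P_W(v,v')\big(1+a_W^{v,v'}(u)\big)$$

with the following two properties.

* **(P1)** The matrix $P_W$ is substochastic and $\|a_W^{v,v'}\|\le\lambda$. Every word of $a_W^{v,v'}$ has top level at least $b+\ell$. The entries of $P_W$ and the coefficients of $a_W^{v,v'}$ depend on the keys only through $u_{\le b+\ell}$.
* **(P2)** For every $v$, every level $i$ and every $(\xi/\delta)$-thin $g$,
$$\sum_{v'}P_W(v,v')\Big(\exp\big(\Lambda_\ell\langle a_W^{v,v'}\rangle_{i,g}\big)-1\Big)\le\kappa_\ell.$$

A series attached to a zero matrix entry is taken to be zero.

*Scale 0.* Let $\Pr_0$ be the law of one step when $\varepsilon$ is replaced by 0 for all tokens of level at least $b$. It depends on the keys only through $u_{\le b}$. Put $P_W(v,v')=\Pr_0[v\to v']$. Give each one-token word $\omega$ of level at least $b$ the coefficient $\varepsilon\Pr_0[\omega\mid v\to v']$.

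Then $\tilde K_W$ is exactly the transition kernel given $u$. Each series has norm at most $\varepsilon N\le N^{-4}$, which gives (P1). Also $\Lambda_0\langle a_W^{v,v'}\rangle_{i,g}\le\mathbb E_0[g(x)\mid v\to v']$. By Jensen's inequality, the sum in (P2) is at most $\mathbb E_x[e^{g(x)}-1]\le2\xi/\delta=\kappa_0$.

Now let $W$ have scale $\ell\ge1$. Let $W_1,\dots,W_N$ be its subwindows of scale $\ell-1$, and put $b'=b+\ell-1$. We omit the superscript $v,v'$ when it is clear.

*Step 1: multiply.* Write

$$K^\times:=\tilde K_{W_1}\cdots\tilde K_{W_N},\qquad P^\times:=P_{W_1}\cdots P_{W_N}.$$

Then $K^\times(v,v')=P^\times(v,v')(1+a^\times(u))$, where $a^\times$ is defined as follows. A path $v=v_0,\dots,v_N=v'$ has series $a_p=a_{W_p}^{v_{p-1},v_p}$. We average $(1+a_1)\cdots(1+a_N)-1$ over these paths, with weights proportional to $\prod_pP_{W_p}(v_{p-1},v_p)$.

Thus $\|a^\times\|\le\rho$, all its words have top level at least $b'$, and its coefficients depend only on $u_{\le b'}$. With $\Lambda^\times=\Lambda_{\ell-1}/(1+\rho)$, we claim that for every $v$, $i$ and $(\xi/\delta)$-thin $g$,

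$$\sum_{v'}P^\times(v,v')\Big(\exp\big(\Lambda^\times\langle a^\times\rangle_{i,g}\big)-1\Big)\le2N\kappa_{\ell-1}. \tag{8}$$

To see this, fix a path and expand the product. Group the terms containing level $i$ by the last factor $p$ in which that level occurs. The earlier factors translate the argument of $g$, and the later ones leave it unchanged. Together, these other factors have total weight at most $1+\rho$. Therefore

$$\big\langle(1+a_1)\cdots(1+a_N)-1\big\rangle_{i,g}\le(1+\rho)\sum_{p=1}^N\langle a_p\rangle_{i,g_p},$$

where $g_p$ is a convex combination of translates of $g$ determined by $v_0,\dots,v_{p-1}$. In particular, $g_p$ is $(\xi/\delta)$-thin.

Complete the matrices $P_{W_p}$ to stochastic ones by adding an absorbing state with zero series. Applying (P2) conditionally at each of the $N$ transitions gives

$$\mathbb E\Big[\exp\Big(\Lambda_{\ell-1}\sum_p\langle a_p\rangle_{i,g_p}\Big)-1\Big]\le(1+\kappa_{\ell-1})^N-1\le2N\kappa_{\ell-1}.$$

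The integrand is nonnegative, so we may discard the absorbed paths. Jensen's inequality, conditionally on $v'$, then gives (8).

*Step 2: prune.* For each pair $(v,v')$, split $a^\times=a^{\rm low}+a^{\rm keep}+a^{\rm drop}$. The words of top level $b'$ form $a^{\rm low}$. For each $i>b'$, repeat the following while it is possible:

* Find a $\xi$-thin set $Y$ such that the unassigned words with $\mathrm{top}(\tau)=i$ and $x_i(\tau)\in Y$ have weight greater than $\delta$.
* Assign those words to $a^{\rm keep}$.

Make these choices by a fixed rule that looks only at the coefficients. The remaining words form $a^{\rm drop}$, which is light by construction. There are at most $1/\delta$ rounds for each $i$, so the union $Y_i$ of the sets chosen for $i$ is $(\xi/\delta)$-thin.

Call $(v,v')$ *overloaded* if $\|a^{\rm keep}\|>\lambda/2$. In that case $\langle a^\times\rangle_{i,\mathbf 1_{Y_i}}>\lambda/(2k)$ for some $i$. Apply (8) with this particular set and retain only the term $v'$. Since $\Lambda^\times\lambda/(2k)\ge2N$, we get $P^\times(v,v')\le2e^{-2N}$. There are at most $2^N$ states, so (6) gives

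$$\sum_{v':\,(v,v')\text{ overloaded}}P^\times(v,v')\le\delta. \tag{9}$$

*Step 3: expose one key.* The value $a^{\rm low}(u)$ depends only on $u_{\le b'+1}$. Put $Z(v)=\sum_{v'}P^\times(v,v')(1+a^{\rm low}(u))$. On overloaded pairs set $P_W=0$. On all other pairs set

$$P_W(v,v')=\frac{P^\times(v,v')\,(1+a^{\rm low}(u))}{\max(1,Z(v))},\qquad a_W^{v,v'}=\frac{a^{\rm keep}}{1+a^{\rm low}(u)}.$$

Since $|a^{\rm low}(u)|\le\rho\le1/2$, property (P1) holds. We have $P_W\le2P^\times$, and $\Lambda_\ell\,a_W\le\Lambda^\times a^\times$ coefficient by coefficient. Hence (8) gives (P2).

This completes the construction. The matrices and coefficients use the values $\psi_\omega(u)$ only at levels below $b+q\le k-1$. They therefore do not depend on $u_k$.

**Row sums.** Every row of $\tilde K_W$ is nonnegative and sums to at most $1+\lambda$. We need a sharper bound for most $u$. For a window of scale $\ell\ge1$ and a state $v$, define

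$$\bar a_1=\sum_{v'}P^\times(v,v')\,(a^{\rm keep}+a^{\rm drop}),\qquad\bar a_2=\sum_{v':\,(v,v')\text{ not overloaded}}P^\times(v,v')\,a^{\rm keep}.$$

Both series are light, by (8), (6) and the inequality $e^t-1\ge t$. Call row $v$ of $W$ *regular* for $u$ if $|\bar a_1(u)|\le\delta'$ and $|\bar a_2(u)|\le\delta'$. At scale 0, call every row regular.

By Lemma 7, a fixed row is irregular with probability at most $2\beta$, conditionally on $u_{\le b'}$. A regular row satisfies

$$\sum_{v'}\tilde K_W(v,v')\le1+\delta',\qquad Z(v)\le\sum_{v'}K^\times(v,v')+\delta'. \tag{10}$$

The first inequality also holds at scale 0.

**Stopping the machine.** Given $u$, define substochastic kernels $K_W^\circ$ recursively. At scale 0, let $K_W^\circ$ be the true kernel. At higher scales, put

$$K_W^-=K^\circ_{W_1}\cdots K^\circ_{W_N},\qquad K_W^\circ(v,v')=\min\big(K_W^-(v,v'),\tilde K_W(v,v')\big)\,\mathbf 1\{v\text{ is regular}\}.$$

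Thus $K_W^\circ\le\tilde K_W$ and $K_W^-\le K^\times$.

We realize these kernels by marking some runs as stopped. At the end of each window $W$ of positive scale, a run not yet stopped is stopped with probability $1-K_W^\circ(v,v')/K_W^-(v,v')$, using fresh randomness. Here $v$ and $v'$ are its states at the two ends of $W$. Windows that end together are processed in order of increasing scale. Let $A_t'$ be the event that no window ending by time $t$ has stopped the run.

Condition on $u$ and on any past in which the run enters $W$ unstopped and in state $v$. By induction on the scale, it reaches $v'$ and survives all proper subwindows with probability $K_W^-(v,v')$. It also survives $W$ with probability $K_W^\circ(v,v')$. The probabilities of being stopped by a proper subwindow, and by $W$ itself, are therefore

$$L_W(v)=1-\sum_{v'}K_W^-(v,v'),\qquad I_W(v)=\sum_{v'}\big(K_W^--K_W^\circ\big)(v,v').$$

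The first $t$ steps split into at most $Nq$ maximal windows, and every window ending by time $t$ lies in one of them. Hence $\Pr[X_t=v,A_t'\mid u]$ is an entry of the product of their kernels $K^\circ$. Since $K_W^\circ\le(1+\lambda)P_W$ and $(1+\lambda)^{Nq}\le2$, inequality (4) holds for the events $A'_t$ with parameters $b+q$ and $D=1$. The vector $\pi_t$ is the initial row of the product of the matrices $P_W$.

It remains to bound $\eta^*=1-\Pr[A_T']$.

**The loss in one window.** We first show that

$$\sum_{v'}K^\times(v,v')\le1+\rho L_W(v)+5N\delta'. \tag{11}$$

Divide the regular rows of each $\tilde K_{W_p}$ by $1+\delta'$, and the irregular rows by $(1+\delta')(1+\lambda)$. The resulting matrices are substochastic by (10). They define a measure $Q$ of mass at most 1 on paths from $v$.

Each $K_{W_p}^\circ$ is at most $\tilde K_{W_p}$ and vanishes on irregular rows. So the paths that use only regular rows have $Q$-mass at least $(1-L_W(v))(1+\delta')^{-N}$. The other paths then have $Q$-mass at most $L_W(v)+N\delta'$. Undoing the divisions gives

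$$\sum_{v'}K^\times(v,v')\le(1+\delta')^N\Big(1+\rho\big(L_W(v)+N\delta'\big)\Big),$$

which implies (11).

Suppose now that row $v$ of $W$ is regular. By (10) and (11), $Z(v)\le1+\rho L_W(v)+6N\delta'$. On pairs that are not overloaded,

$$K^\times(v,v')=\max(1,Z(v))\,\tilde K_W(v,v')+P^\times(v,v')\,a^{\rm drop}(u).$$

On overloaded pairs we use $K^\times\le2P^\times$ and (9). This gives

$$I_W(v)\le\sum_{v'}\big(K^\times-\tilde K_W\big)_+(v,v')\le2\,(Z(v)-1)_++\sum_{v'}P^\times(v,v')\,|a^{\rm drop}(u)|+2\delta.$$

For an irregular row we use $I_W(v)\le1$. In both cases,

$$I_W(v)\le2\rho L_W(v)+14N\delta'+\mathrm{bad}_W(v,u), \tag{12}$$

where

$$\mathrm{bad}_W(v,u)=\mathbf 1\{v\text{ is irregular}\}+\sum_{v'}P^\times(v,v')\,\mathbf 1\{|a^{\rm drop}(u)|>\delta'\}.$$

The matrix $P^\times$ depends only on $u_{\le b'}$, and $b\le b'$. Lemma 7 therefore gives $\mathbb E[\mathrm{bad}_W(v,u)\mid u_{\le b}]\le3\beta$ for every fixed $v$.

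**The total loss.** We now use the hypothesis that the machine is shielded. Let $A_t$ and $\pi_t$ be the events and vectors that it provides, and let $t_W$ be the time just before the first step of $W$. By (4) and (6),

$$\mathbb E\big[\mathbf 1_{A_{t_W}}\mathrm{bad}_W(X_{t_W},u)\big]\le2^{0.99n+1}\,\mathbb E_u\sum_v\pi_{t_W}(v\mid u_{\le b})\,\mathrm{bad}_W(v,u)\le3\delta. \tag{13}$$

If $A_T$ holds and the run is stopped by $W$, then both $A_{t_W}$ and $A'_{t_W}$ hold. Summing over the windows of positive scale,

$$\eta^*\le\eta+\sum_W\mathbb E\big[\mathbf 1_{A_{t_W}\cap A'_{t_W}}I_W(X_{t_W})\big].$$

Within one scale, the quantities $\mathbb E[\mathbf 1_{A'_{t_W}}L_W(X_{t_W})]$ are probabilities of disjoint events, each of which implies that the run is stopped. They sum to at most $\eta^*$. There are $q$ positive scales and at most $2N^{q-1}$ windows of positive scale. By (12) and (13),

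$$\eta^*\le\eta+2\rho q\,\eta^*+2N^{q-1}(14N\delta'+3\delta)\le\eta+\frac{4q}N\eta^*+N^{-4}.$$

Thus $\eta^*\le\eta'$, which proves the first assertion.

For the second, let $W$ be the window of scale $q$ and put $P=P_W(X_0,\cdot)$. Both $P$ and $\mathrm{Law}(X_T\mid u)$ have mass at most 1 and dominate $K_W^\circ(X_0,\cdot)/(1+\lambda)$. Their expected $\ell_1$ distance is therefore at most $2-2(1-\eta')/(1+\lambda)\le2\eta'+2\lambda$. ∎

### A.4 Proof of Theorem 4(a)

We use the following published result.

**Theorem (Garg, Raz and Tal, 2018).** *There is an absolute constant $c_0>0$ with the following property. Let $\mathsf M$ be a $\pm1$ matrix with $2^n$ columns, and let $d_1,d_2,d_3$ be sufficiently large, with $d_2\le n$ and minimum $d_*$. Suppose that every submatrix with at least a $2^{-d_1}$ fraction of the rows and at least a $2^{-d_2}$ fraction of the columns has average entry at most $2^{-d_3}$ in absolute value. Let $z$ be a uniform column. A one-pass algorithm with at most $c_0d_1d_2$ bits of memory, reading at most $2^{c_0d_*}$ samples $(x,\mathsf M(x,z))$ with independent uniform rows $x$, outputs $z$ with probability at most $2^{-c_0d_*}$.*

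By fixing the learner's randomness, we may assume that the pipeline is deterministic.

**The pipeline does not reach the last link.** Let $p^*=\lceil(J+H)/\nu\rceil$. Since $\nu\ge0.495\,n/s$,

$$p^*q\le\frac{(J+H)sq}{0.495\,n}+q\le\frac k{2.475}+\frac k2<k.$$

Fix $z$ and $u_k$. The empty machine $X^{(0)}$ is $(0,1,0)$-shielded. Suppose that $X^{(p)}$ is $(pq,1,\eta_p)$-shielded, with $p<p^*$. By Lemma 2, $X^{(p+1)}$ is then $(pq,\,0.99n+1,\,\eta_p)$-shielded: keep the same events, and multiply $\pi_t$ by the uniform law on the added bits. By Lemma 3, it is $((p+1)q,\,1,\,\eta_{p+1})$-shielded, with $\eta_{p+1}=(\eta_p+N^{-4})/(1-4q/N)$. Since $p^*q<k$,

$$\eta_{p^*}\le p^*N^{-4}(1-4q/N)^{-p^*}\le2kN^{-4}\le N^{-3}.$$

The machine $X^{(p^*)}$ is the whole pipeline. Run this argument once with $u_k=z$ and once with $u_k=0$. The last application of Lemma 3 yields the same vector $P$ in both cases. Hence, for every $z$, the two laws of the final state are within total variation distance $4N^{-2}$.

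Now let $z$ be uniform. The case $u_k=z$ is the task (3). We call the case $u_k=0$ the *detached* task.

**The detached task is hard.** In the detached task, the keys, the times at which tokens are drawn and the tokens themselves are independent of $z$. Fix all of them. The pipeline becomes a one-pass algorithm with $Js$ bits of memory that reads samples $(x,\chi_z(x))$ and ignores some of them.

Consider the matrix $\mathsf M(x,z)=\chi_z(x)$. Take a submatrix with at least a $2^{-d/4}$ fraction of the rows and at least $2^{n/2}$ columns. By Cauchy–Schwarz and the first inequality in (7), its average entry has absolute value at most

$$\big(2^{d/4}(2^{-n/2}+2^{-d})\big)^{1/2}\le2^{-d/10}.$$

For $c$ small, the cited theorem applies with $(d_1,d_2,d_3)=(d/4,\,n/2,\,d/10)$. No function of the final state, even a randomized one, equals $z$ with probability above $2^{-c_0d/10}$.

**From recovery to prediction.** Let $F$ be the output classifier, and let $U$ be the set of $v$ with $\mathbb E_x[F(x)\chi_v(x)]\ge1/N$. By Cauchy–Schwarz,

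$$\frac{|U|^2}{N^2}\le\mathbb E_x\Big(\sum_{v\in U}\chi_v(x)\Big)^2\le|U|+|U|^22^{-d},$$

so $|U|\le2N^2$. Guessing a uniform element of $U$ shows that, in the detached task,

$$\Pr[z\in U]\le2N^22^{-c_0d/10}\le N^{-2}.$$

In the task (3), this probability is at most $5N^{-2}$ by the total variation bound. Thus $\mathbb E[F(x)\chi_z(x)]\le2/N$. Since $y\ne\chi_z(x)$ with probability at most $1/N$, the expected test error is at least $\frac12-\frac2N$. ∎

### A.5 Proof of Theorem 4(b)

Let $r=\lfloor(q-1)/16\rfloor\ge q/32$. The algorithm has $\lceil k/r\rceil$ stages. A stage starts from a stored key $u_b$ and computes the $n$ bits of $u_{\min(b+r,k)}$ with Algorithm 1.

**Examples.** A call of depth $\ell$ uses $t_\ell$ examples, where $t_0=0$ and $t_\ell=B+(nB+1)t_{\ell-1}$. Hence $t_\ell\le(2nB)^\ell$. Allowing one extra step per stage for shifting, the total is at most $2kn(2nB)^r\le N^{16r+1}\le N^q$.

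**Correctness.** The order of the calls, and the positions in the stream that each call reads, do not depend on the data. If all its subcalls are correct, a call computes $-\frac12$ times a sum of $B$ independent copies of (5). By the proof of Proposition 1, the probability of any error is at most $1/(2N)+2N^qe^{-N/512}\le1/N$.

**Memory.** The loop indices are functions of $t$. Between steps, the recursion keeps $r$ counters of $O(\log N)$ bits, $O(r)$ further bits, and at most $r-1$ examples. The deepest call handles its example within a single step. One module therefore suffices if $s\ge Cqd$, or if $r=1$ and $s\ge C\log N$.

**Hops.** Let $G=\lceil n/s\rceil+1\le3n/s$, so that $J\ge2G$. Assign module $j$ the position $j+H_t$ at time $t$. Stage $p$ owns the positions $(p-1)G+1,\dots,pG$. The first of these runs the recursion, reading the key stored by stage $p-1$; the first stage uses $u_0=0$. The others store the new key. All these operations have reach 0.

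If $pG>J+H_t$ when stage $p$ is about to begin, take one step of reach $h=pG-J-H_t$ and copy $M_{j+h}$ into $M_j$ for $j\le J-h$. The modules now occupy the positions $pG-J+1,\dots,pG$. Since $J\ge2G$, these include the positions of stages $p-1$ and $p$.

The total number of hops is $(G\lceil k/r\rceil-J)_+$. This is at most $H$, because

$$G\lceil k/r\rceil\le\frac{3n}s\cdot\frac{33k}q\le J+H.\qquad∎$$

### A.6 Proof of Corollary 5

Divide time into consecutive half-open periods of length $\Delta$. No message is delivered during the period in which it is sent. It is delivered either during the next period or at the first instant of a later one.

Simulate each device by a module of $3s_0$ bits. The module stores the device's memory, an outbox of the messages sent during the current period, and an inbox. At the first instant of each new period, use reach 1. Each module reads its old inbox and its successor's outbox, processes the messages that are due, and keeps that outbox as its new inbox. It then starts a new outbox. All other steps have reach 0.

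This is a pipeline with $H\le T_{\rm wall}/\Delta$ hops. Since $q\le k/30$, Theorem 4(a) gives $3(J+H)s_0q>nk/5$. Hence

$$H>J\Big(\frac k{15\mu q}-1\Big)\ge\frac{Jk}{30\mu q}.\qquad∎$$

### A.7 Proof of Proposition 6

If $s\ge2n+C\log N$, a single module can hold two keys and a counter. It runs the algorithm of Sec. A.5 with $r=1$, overwriting the older key after each stage.

If $Js\ge240nd$, the modules can jointly store $40n$ examples. The output is a parity with the fewest errors on them. The target has error at most $0.1$, and by Assumption 1 every other parity has error at least $0.4$. By Hoeffding's inequality, the empirical errors of all parities fall on the correct side of $1/4$, except with probability $2^ne^{-1.8n}\le1/N$. ∎
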